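# Memory and Dimension in the Convergence of Selections

Claude

*Autonomous unpublished manuscript*

We ask how much a tie-breaking rule must remember in order to extract a convergent sequence of points from *every* Hausdorff convergent sequence of compact subsets of a compact metric space $X$. The rule is deterministic. It sees the current set, the previous set and its own previous choice, and it has finitely many internal states. We show that $k\ge 1$ states suffice whenever $\dim X\le k$, and that $m$ states are necessary whenever $X$ contains an $m$-dimensional cube. Thus, for a compact polyhedron, manifold or convex set of dimension $m\ge1$, the least number of states is exactly $m$.

The lower bound persists if the rule also sees the iteration number and a window of past iterations, provided that each iteration eventually leaves the window. If $X$ contains a square, no finite number of states compensates for the loss of either the earlier sets or the earlier choices. If $\dim X\le1$, the previous choice alone is enough. We apply these results to non-convex semi-infinite programming and to infinite horizon optimization.

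## 1. Introduction

Let $(X,d)$ be a compact metric space, and let $\mathscr K(X)$ be the space of its non-empty closed subsets with the Hausdorff metric $D$. Following Schochetman and Smith [15], we call a sequence $\{A_n\}$ in $\mathscr K(X)$ an *algorithm*, and we regard $A_n$ as the set of solutions found at the $n$th iteration. A tie-breaking rule chooses a point $x_n\in A_n$ at each iteration. It is shown in [15] that, if $A_n\to A_\infty$, the points of $A_n$ nearest to a reference point $p$ converge, provided that $p$ has a unique nearest point in $A_\infty$. For convex sets in a Hilbert space every $p$ will do. In general, a suitable $p$ depends on the limit, which is unknown.

Call a rule *universal* if its choices converge for every convergent algorithm. A rule of the form $x_n=s(A_n)$ is universal precisely when the selection $s$ is continuous, and such selections exist only when $X$ embeds in the real line [8, 13]. On any other space, a universal rule has to use the past. How much of the past does it need?

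A natural thing to keep is the last iteration, that is, $A_{n-1}$ and $x_{n-1}$. Allow the rule, in addition, an internal state with $k$ possible values, and let $\mu(X)$ be the least $k$ for which it can be universal. Our main result is that

$$\mu(X)\le\max\{1,\dim X\},\qquad\text{and}\qquad \mu(X)\ge m\ \text{ if $X$ contains an $m$-cube.}$$

Here $\dim$ is covering dimension, and an $m$-cube is a homeomorphic copy of $[-1,1]^m$. In the square, for example, no rule based on the last iteration alone is universal, but one additional bit is enough. The lower bound assumes no continuity or measurability, so it covers rules that hide information in the digits of their choices. The two bounds determine $\mu(X)$ when $\dim X\le 1$, and when $X$ contains a cube of its own dimension. We do not determine $\mu(X)$ for every compact space.

We know of no earlier bounds on the memory needed for this problem, beyond the memoryless case above. The closest results in spirit are those of Smale [16] and Vassiliev [18], who use the topology of configuration spaces to bound the number of branchings needed to approximate roots of polynomials. Tsuiki [17] expresses dimension as a different computational resource, the number of undefined digits in codes for points. Hysteresis is a familiar way to stop an online minimization from switching forever [14], and our rule can be viewed as using it at every scale. The tools that we borrow are credited where they are used.

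In Section 2, we define the classes of rules and quote the topological results required.

In Section 3, we prove the upper bound. The rule is a proximal iteration in an enlarged space. Its hidden coordinate can be recovered, up to $k$ possibilities, from the position of $x_n$ in $A_n$.

In Section 4, we prove the lower bound by a Borsuk–Ulam argument on finite sets. We also show that, on a square, a finite-state rule needs both the earlier sets and the earlier choices.

In Section 5, we return to two of the optimization problems of [15].

## 2. Topological Preliminaries

A *history* is a finite, possibly empty, sequence $h=(A_1,\dots,A_n)$ in $\mathscr K(X)$. Concatenation of histories is written $h\tau$. A *rule* is a mapping $s$ which assigns to each non-empty history a point of its last set, and we write $x_n=s(A_1,\dots,A_n)$. The rule is *universal* if $\{x_n\}$ converges whenever $\{A_n\}$ does. The limit then lies in $\lim A_n$. Since $X$ is compact, universality does not depend on the choice of a compatible metric.

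A *$k$-state rule* is one for which $x_1$ and a state $q_1\in\{1,\dots,k\}$ are functions of $A_1$, and

$$(x_n,q_n)=R(q_{n-1};\,A_{n-1},A_n;\,x_{n-1}),\qquad q_n\in\{1,\dots,k\},\quad n\ge2, \tag{2.1}$$

for some mapping $R$. Thus $\mu(X)$ is the least $k$ for which a universal $k$-state rule exists, or $\infty$ if there is none. More generally, a *$k$-state rule with a window* has

$$(x_n,q_n)=R_n(q_{n-1};\,A_{\nu(n)},\dots,A_n;\,x_{\nu(n)},\dots,x_{n-1}), \tag{2.2}$$

where $1\le\nu(n)<n$ and $\nu(n)\to\infty$. The window may be very long. For instance, $\nu(n)$ may grow like $\log\log n$.

A *continuum* is a non-empty, compact, connected set. The space $\mathscr K(X)$ is compact, and the continua form a closed subset of it. We use two further standard facts [9]. First, if $d(x_n,x_{n-1})\to0$, then the cluster points of $\{x_n\}$ form a continuum. Second, if $x$ lies in a continuum $C$ of diameter greater than $2\rho$, then the closed ball of radius $\rho$ about $x$ contains a subcontinuum of $C$ of diameter at least $\rho$.

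A continuous mapping is *light* if it is non-constant on every continuum with more than one point.

**THEOREM 2.1** (Hurewicz [5]). *If $\dim X\le k$, then there is a light mapping $f:X\to\mathbb R^k$.*

The next result is the compact case of Michael's theorem on upper semicontinuous compact-valued selections.

**THEOREM 2.2** (Michael [12]). *Let $P$ be a compact metric space, and let $L$ be a lower semicontinuous mapping from $P$ to the non-empty closed subsets of $X$. Then the graph of $L$ contains a closed subset of $P\times X$ which projects onto $P$.*

## 3. Construction of Universal Rules

Let $(Z,\varrho)$ be a compact metric space, and let $\kappa(r)$ be the least number of sets of diameter at most $r$ that cover $Z$. A *flat penalty* for $Z$ is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\kappa(r)\omega(r)\to0$ as $r\to0$. There is always a 1-Lipschitz one, namely

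$$\omega(r)=\int_0^r\frac{dt}{\kappa(t)},$$

since this function satisfies $\kappa(r)\omega(r)\le r$.

The following lemma uses a familiar argument for Lyapunov functions whose critical values have empty interior (compare [1, Proposition 6.4]). Flatness of the penalty takes the place of Sard's theorem.

**LEMMA 3.1.** *Let $\omega$ be a flat penalty for $Z$. Suppose that $K_n\to K$ in $\mathscr K(Z)$ and that the continuous functions $V_n:Z\to\mathbb R$ converge uniformly to $V$. Let $z_1\in K_1$ and, for $n\ge2$, let $z_n$ minimize*

$$V_n(z)+\omega(\varrho(z,z_{n-1}))$$

*over $z\in K_n$. Then the cluster points of $\{z_n\}$ form a continuum in $K$ on which $V$ is constant.*

*Proof.* Put $t_n=V(z_n)$. Comparing $z_n$ with a point of $K_n$ nearest to $z_{n-1}$, we obtain

$$t_n+\omega(\varrho(z_n,z_{n-1}))\le t_{n-1}+o(1). \tag{3.1}$$

Let $E$ be the set of $z\in K$ such that $V(z)\le V(y)+\omega(\varrho(y,z))$ for all $y\in K$. If $z,z'\in E$, then $|V(z)-V(z')|\le\omega(\varrho(z,z'))$. Hence, for each $r$, the set $V(E)$ is covered by $\kappa(r)$ intervals of length $\omega(r)$. It therefore has measure zero.

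Suppose $\liminf t_n<t<\limsup t_n$. Then $t_{n-1}\le t<t_n$ for infinitely many $n$. Along these $n$, (3.1) gives $t_n\to t$ and $\varrho(z_n,z_{n-1})\to0$. Passing to a subsequence, we may assume that $z_n$ and $z_{n-1}$ tend to a point $z\in K$ with $V(z)=t$. Each $y\in K$ is a limit of points $y_n\in K_n$, and comparing $z_n$ with $y_n$ shows that $z\in E$. Thus $V(E)$ contains an interval, which is impossible.

Consequently $\{t_n\}$ converges. By (3.1), $\varrho(z_n,z_{n-1})\to0$, and the conclusion follows. ∎

In dimension one, this already gives a universal rule. It is a proximal version of the $f$-selections of [15].

**THEOREM 3.2.** *Suppose $\dim X\le1$. Let $f:X\to\mathbb R$ be light, and let $\omega$ be a flat penalty for $X$. If $A_n\to A_\infty$, $x_1\in A_1$ and*

$$x_n\in\operatorname*{argmin}_{x\in A_n}\ \bigl\{f(x)+\omega(d(x,x_{n-1}))\bigr\},\qquad n\ge2,$$

*then $\{x_n\}$ converges.*

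*Proof.* By Lemma 3.1, the cluster points form a continuum on which $f$ is constant. Since $f$ is light, this continuum is a point. ∎

In higher dimensions, we first need a way of writing a message in the position of a point.

**LEMMA 3.3.** *Suppose $\dim X\le k$, where $k\ge1$. Let $\rho>0$ and let $\Lambda$ be a finite set. Then there are continuous functions $g_w:X\to[0,1]$, $w\in\Lambda$, such that*

(i) *at each point of $X$, at most $k$ of the $g_w$ are positive;*

(ii) *each $g_w$ takes the value $1$ somewhere on each continuum of diameter at least $\rho$.*

*Proof.* Let $f=(f_1,\dots,f_k)$ be light. The function $C\mapsto\max_i\operatorname{diam}f_i(C)$ is continuous and positive on the compact set of continua of diameter at least $\rho$. It is therefore bounded below there by some $\lambda>0$. Choose continuous $\lambda$-periodic functions $\chi_w:\mathbb R\to[0,1]$, each attaining the value $1$, no two of which are positive at the same point. Put $g_w=\max_i\chi_w\circ f_i$.

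Each index $i$ makes at most one $g_w$ positive at a given point, which proves (i). For each continuum $C$ in (ii), some $f_i(C)$ is an interval of length at least $\lambda$, which proves (ii). ∎

Now fix $k\ge1$ with $\dim X\le k$. Put $\varepsilon_j=100^{-j}$ and $\langle t\rangle=\min\{1,\max\{0,t\}\}$. For $j=1,2,\dots$, we define a radius $\rho_j$, a finite set $\Sigma_j$ and a continuous function $G_j(A,\sigma,x)$. Here $A\in\mathscr K(X)$, $x\in X$, and $\sigma=(\sigma_1,\sigma_2,\dots)$ with $\sigma_i\in\Sigma_i$. The function $G_j$ will depend on $\sigma$ only through $\sigma|j=(\sigma_1,\dots,\sigma_j)$.

Suppose the levels below $j$ have been defined. By uniform continuity, choose $\rho_j>0$ so that $7\rho_j\le\varepsilon_j/20$ and

$$\Bigl|\sum_{i<j}\bigl(G_i(A,\sigma,x)-G_i(A,\sigma,y)\bigr)\Bigr|\le\frac{\varepsilon_j}{20}\qquad\text{whenever } d(x,y)\le7\rho_j. \tag{3.2}$$

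Let $P_j$ be a finite subset of $X$ which comes within $\rho_j$ of every point. Put $\Sigma_j=P_j\cup\{*\}$, where $*$ is a new symbol. Apply Lemma 3.3 to $\rho_j$ and $\Lambda_j=\Sigma_1\times\dots\times\Sigma_j$ to obtain functions $g_w$, $w\in\Lambda_j$. For $p\in P_j$, define

$$u_j(A,p)=\min_{w\in\Lambda_j}\ \max_{y\in A}\ \min\bigl\{g_w(y),\ \langle3-d(y,p)/\rho_j\rangle\bigr\},$$

$$v_j(A,p,x)=\min\bigl\{u_j(A,p),\ \langle4-d(x,p)/\rho_j\rangle\bigr\}.$$

Also put $v_j(A,*,x)=\tfrac12$. These functions are continuous. Finally, let

$$G_j(A,\sigma,x)=\varepsilon_j\bigl(10\,v_j(A,\sigma_j,x)+g_{\sigma|j}(x)\bigr).$$

One may think of $\sigma_j$ as a reference point at scale $\rho_j$, with $*$ meaning that there is none. The number $u_j(A,p)$ measures whether $A$ has enough points near $p$ to record every word in $\Lambda_j$. The first term of $G_j$ rewards having a nearby reference point when there is room to record it. The second term rewards recording it.

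Let $\Sigma=\prod_j\Sigma_j$ and $Z=\Sigma\times X$. Give $Z$ the metric

$$\varrho\bigl((\sigma,x),(\sigma',x')\bigr)=\max\{d(x,x'),\ \varepsilon_j/20\},$$

where $j$ is the first index at which $\sigma$ and $\sigma'$ differ, and the second entry is omitted if $\sigma=\sigma'$. Then $Z$ is compact, and $V=-\sum_jG_j$ is continuous on $\mathscr K(X)\times Z$. Call $z\in\Sigma\times A$ *stable for $A$* if

$$V(A,z)\le V(A,z')+\varrho(z,z')\qquad\text{for all } z'\in\Sigma\times A.$$

This is the condition which appears in Ekeland's principle [3].

**LEMMA 3.4.** *Let $A\in\mathscr K(X)$ and $x\in A$.*

(i) *If $(\sigma,x)$ is stable for $A$, then $v_j(A,\sigma_j,x)>v_j(A,p,x)-\frac14$ for all $j$ and all $p\in\Sigma_j$.*

(ii) *There are at most $k$ sequences $\sigma$ for which $(\sigma,x)$ is stable for $A$.*

*Proof.* (i) If the inequality fails, replace $\sigma_j$ by $p$. Apart from $v_j$, this affects only the terms $g_{\sigma|i}$ with $i\ge j$. Hence $V$ decreases by at least $(\frac{10}4-\frac{100}{99})\varepsilon_j$. The distance moved is only $\varepsilon_j/20$, which contradicts stability.

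(ii) Taking $p=*$ in (i), we see that a stable pair $(\sigma,x)$ with $\sigma_j=p\in P_j$ satisfies

$$u_j(A,p)>\tfrac14,\qquad d(x,p)<4\rho_j. \tag{3.3}$$

Suppose there are $k+1$ sequences as in (ii). Let $j$ be the least index for which their initial segments of length $j$ are pairwise distinct. Two of them differ in the $j$th place, so one of them has a point $p_0\in P_j$ there.

Let $\sigma$ be any of the $k+1$ sequences, and put $w=\sigma|j$. Let $p=\sigma_j$ if $\sigma_j\ne*$, and let $p=p_0$ otherwise. In either case (3.3) holds. Hence there is $y\in A$ with $g_w(y)>\frac14$ and $d(y,p)<3\rho_j$. It follows that $d(x,y)<7\rho_j$ and $v_j(A,\sigma_j,y)\ge v_j(A,\sigma_j,x)$.

Assume that $g_w(x)=0$, and replace $x$ by $y$. Then $G_j$ increases by more than $\varepsilon_j/4$. The earlier terms lose at most $\varepsilon_j/20$, by (3.2). The later terms lose at most $11\sum_{i>j}\varepsilon_i=\varepsilon_j/9$. Thus $V$ decreases by more than

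$$\Bigl(\frac14-\frac1{20}-\frac19\Bigr)\varepsilon_j>\frac{\varepsilon_j}{20}\ge d(x,y),$$

which contradicts stability. Therefore $g_w(x)>0$ for $k+1$ different words $w\in\Lambda_j$, contrary to Lemma 3.3(i). ∎

The following is the first half of our main result.

**THEOREM 3.5.** *If $k\ge1$ and $\dim X\le k$, then $X$ has a universal $k$-state rule.*

*Proof.* Let $\omega$ be a 1-Lipschitz flat penalty for $Z$. Let $z_1$ minimize $V(A_1,\cdot)$ over $\Sigma\times A_1$. For $n\ge2$, let $z_n$ minimize

$$V(A_n,z)+\omega(\varrho(z,z_{n-1}))$$

over $z\in\Sigma\times A_n$. Among several minimizers, we make a fixed choice depending only on $A_n$ and $z_{n-1}$. Write $z_n=(\sigma^n,x_n)$. The rule chooses $x_n$.

Since $\omega$ is 1-Lipschitz, $z_n$ is stable for $A_n$. Fix a linear order on $\Sigma$, and let $q_n$ be the rank of $\sigma^n$ among the sequences $\sigma$ for which $(\sigma,x_n)$ is stable for $A_n$. By Lemma 3.4(ii), $q_n\le k$. The triple $(A_{n-1},x_{n-1},q_{n-1})$ determines $z_{n-1}$, so the rule has the form (2.1).

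Now suppose $A_n\to A$. Then $\Sigma\times A_n\to\Sigma\times A$, and $V(A_n,\cdot)\to V(A,\cdot)$ uniformly. By Lemma 3.1, the cluster points of $\{z_n\}$ form a continuum. As $\Sigma$ is totally disconnected, this continuum has the form $\{\sigma\}\times C$, with $C\subseteq A$. By passage to the limit, all of its points are stable for $A$.

Suppose that $C$ has more than one point, and choose $j$ with $\operatorname{diam}C>8\rho_j$. Let $x\in C$, and take $p\in P_j$ within $\rho_j$ of $x$. Some subcontinuum of $C$ of diameter at least $\rho_j$ lies within $\rho_j$ of $x$, and hence within $2\rho_j$ of $p$. By Lemma 3.3(ii), $u_j(A,p)=1$, so that $v_j(A,p,x)=1$. Lemma 3.4(i) now gives $v_j(A,\sigma_j,x)>\frac34$. Therefore $\sigma_j\in P_j$ and $d(x,\sigma_j)<4\rho_j$.

This holds for every $x\in C$, so $\operatorname{diam}C\le8\rho_j$, a contradiction. Thus $C$ is a point and $\{x_n\}$ converges. ∎

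*Remarks.* (1) Dimension was used only to bound the number of states. If we take every $g_w\equiv1$ and store $\sigma^n$, the convergence proof applies to every compact metric space. So universal rules always exist, and only their memory is in question. (2) The theorem concerns the information carried between iterations. We make no claim about the cost of evaluating $R$.

**EXAMPLE 3.6.** Let $X$ be the unit circle, let $f$ be the first coordinate, and let $\omega(r)=r^2$. Theorem 3.2 shows that the ordinary proximal step

$$x_n\in\operatorname*{argmin}_{x\in A_n}\ \{f(x)+|x-x_{n-1}|^2\}$$

is universal. Neither term can be dropped. Without the second, take two-point sets tending to $\{(0,1),(0,-1)\}$ in which the upper and lower points alternately have the smaller value of $f$. Without the first, let $A_n$ be the circle less the open arc which extends $2/n$ clockwise and $1/n$ counterclockwise from $x_{n-1}$. Then $A_n\to X$, while $x_n$ travels around the circle forever.

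## 4. Lower Bounds for the Memory

We begin with notions that apply to an arbitrary rule $s$. A history is *from* a family $O\subseteq\mathscr K(X)$ if all of its terms belong to $O$. Put

$$S(h,O)=\{s(h\tau):\ \tau\text{ is a non-empty history from }O\}.$$

As in the theory of automata, two histories $h,h'$ are *equivalent* if they have the same length and $s(h\tau)=s(h'\tau)$ for all non-empty $\tau$.

A *trap for $O$* is a non-empty set of histories which is closed under equivalence and under appending members of $O$. The trap for $O$ *generated* by $h$ consists of the histories equivalent to some $h\tau$, where $\tau$ is from $O$ and may be empty. Every history $h'$ in this trap satisfies $S(h',O)\subseteq S(h,O)$.

Let $A$ be finite and $x\in A$. A history $h$ is *locked at $(A,x)$* if, for each $\varepsilon>0$, there is a neighborhood $O$ of $A$ such that $S(h,O)$ lies within $\varepsilon$ of $x$. In particular, $S(h,\{A\})=\{x\}$.

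The first lemma is the locking sequence argument of Blum and Blum [2], adapted to the Hausdorff metric.

**LEMMA 4.1.** *Let $s$ be universal, $h$ a history, $O$ an open neighborhood of $K$ in $\mathscr K(X)$, and $\varepsilon>0$. Then there are a history $\tau$ from $O$ and an open neighborhood $O'\subseteq O$ of $K$ such that $\operatorname{diam}S(h\tau,O')\le\varepsilon$.*

*Proof.* Suppose not. Starting from $h$ followed by $K$, we can then append non-empty histories $\tau_1,\tau_2,\dots$ from $O$ with the following properties. The terms of $\tau_i$ are within $1/i$ of $K$, and the choices at the ends of consecutive blocks are more than $\varepsilon/2$ apart. The resulting algorithm converges to $K$, but its choices do not converge. ∎

**LEMMA 4.2.** *Let $s$ be universal, and let $T$ be a trap for an open family $O$. For finite $A\in O$, put*

$$L(A)=\{x\in A:\ \text{some history in $T$ is locked at }(A,x)\}.$$

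*Then $L$ has non-empty values and is lower semicontinuous on the finite members of $O$.*

*Proof.* Let $h\in T$. Choose $\varepsilon$ so that distinct points of $A$ are more than $2\varepsilon$ apart, and apply Lemma 4.1 with $K=A$. Put $x=s(h\tau A)$. Let $0<\delta<\varepsilon$, and let $O''$ consist of the members of $O'$ within $\delta$ of $A$. Every point of $S(h\tau,O'')$ is within $\varepsilon$ of $x$ and within $\delta$ of some point of $A$, which can only be $x$. Thus $h\tau$ is locked at $(A,x)$. We have shown that $L(A)$ meets $S(h,O)$.

Now let $h\in T$ be locked at $(A,x)$, and let $\varepsilon>0$. Choose an open neighborhood $O_1\subseteq O$ of $A$ such that $S(h,O_1)$ lies within $\varepsilon$ of $x$. The preceding argument, applied to $O_1$, shows that $L(A')$ meets $S(h,O_1)$ for every finite $A'\in O_1$. This is lower semicontinuity. ∎

We next need two geometric lemmas. Let $m\ge2$, put $I=[-1,1]$, and give $\mathbb R^m$ the maximum norm $|\cdot|$. Define $\gamma:\mathbb R^2\to\mathbb R^m$ by

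$$\gamma(\alpha,\beta)=\tfrac18\bigl(\alpha+\beta^2,\ \alpha^2+\beta^3,\ \dots,\ \alpha^m+\beta^{m+1}\bigr).$$

On the unit disk, $|\gamma|\le\frac14$.

**LEMMA 4.3.** *The preimage under $\gamma$ of an affine subspace of dimension at most $m-2$ has at most $(m+1)^2$ points.*

*Proof.* The subspace lies in the zero sets of two affine functions with independent linear parts. By elimination, we may assume that their last non-zero linear coefficients occur at different indices.

If that index is $j$, composition with $\gamma$ gives a polynomial of degree $j+1$. Give $\alpha$ weight $j+1$ and $\beta$ weight $j$. The part of highest weight is then a multiple of $\alpha^j+\beta^{j+1}$, which is irreducible over $\mathbb C$ because $j$ and $j+1$ are coprime. A factorization of the polynomial would factor this part, so the polynomial is irreducible.

We thus have two irreducible polynomials of different degrees, each at most $m+1$. Bézout's theorem completes the proof. ∎

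The proof of the next lemma is the parity argument for the symmetry group of a binary tree, which comes from Gromov's waist theorem [4, 10]. See also [6, 7].

**LEMMA 4.4.** *Let $N=2^r$, $r\ge1$. For $i=1,\dots,N$, let $\psi_i:(I^m)^N\to\mathbb R^m$ and $a_i:(I^m)^N\to\mathbb R$ be continuous. Suppose that permuting the entries of $z=(z_1,\dots,z_N)$ permutes the pairs $(\psi_i(z),a_i(z))$ in the same way, and that $|\psi_i(z)-z_i|\le\frac12$. Then there are a point $z$ and distinct points $p_1,\dots,p_N\in\mathbb R^2$ such that*

$$a_1(z)=\dots=a_N(z),\qquad \psi_i(z)=\gamma(p_i),\quad i=1,\dots,N.$$

*Proof.* Identify the indices $i$ with the leaves of a complete binary tree of depth $r$. The automorphism group $G$ of the tree has order $2^{N-1}$.

Let $\mathbb T$ be the set of assignments $u$ of unit complex numbers $u_e$ to the non-root nodes $e$, with opposite numbers assigned to siblings. This is a torus of dimension $N-1$. The group $G$ acts freely on it, since every non-trivial automorphism interchanges some pair of siblings. Put

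$$p_i(u)=\sum_e3^{-\operatorname{depth}(e)}u_e,$$

where $e$ runs over the non-root nodes on the path to the leaf $i$. These $N$ points lie in the unit disk. They are distinct, because the first differing term of two such sums outweighs all the later ones.

Let $Y\subset\mathbb R^N$ be the subspace of vectors with sum zero, and let $\Pi$ be the orthogonal projection onto $Y$. Define $G$-equivariant mappings from $(I^m)^N\times\mathbb T$ to $(\mathbb R^m)^N\times Y$ by

$$\Phi_0(z,u)=\bigl(z,\ \Pi(\operatorname{Im}p_i(u))_i\bigr),$$

$$\Phi_1(z,u)=\bigl((\psi_i(z)-\gamma(p_i(u)))_i,\ \Pi(a_i(z))_i\bigr).$$

The domain and the target have the same dimension. We must show that $\Phi_1$ has a zero.

The vector $\Pi(\operatorname{Im}p_i(u))_i$ is a linear function of the $N-1$ numbers $\operatorname{Im}u_e$, one for each pair of siblings. This linear function is injective, as one sees by comparing sibling leaves and then working toward the root. Hence it is an isomorphism onto $Y$. The zeros of $\Phi_0$ are therefore the $2^{N-1}$ points with $z=0$ and all $u_e=\pm1$. They are non-degenerate and form a single orbit.

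Every zero of the linear homotopy from $\Phi_0$ to $\Phi_1$ has $|z_i|\le\frac34$ for all $i$, so the zeros stay away from the boundary. The homotopy is a family of sections of a vector bundle over the quotient by $G$. If $\Phi_1$ had no zero, a generic smooth approximation of the homotopy, equal to $\Phi_0$ at the start, would vanish on a compact 1-manifold with exactly one boundary point. This is impossible. ∎

The following theorem is the heart of the lower bound. It places no restriction on the memory of the rule. It says that some finite set forces the rule to keep $m$ different pasts apart, while making the same choice for all of them.

**THEOREM 4.5.** *Let $s$ be a universal rule on $I^m$, $m\ge2$. Then there are a finite set $A$, a point $x\in A$, an open neighborhood $O$ of $A$, and $m$ pairwise disjoint traps for $O$, each of which contains a history locked at $(A,x)$.*

*Proof.* Suppose not. We construct mappings that contradict Lemmas 4.3 and 4.4.

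*Step 1: a finite family of traps.* By Lemma 4.1 and compactness, $\mathscr K(I^m)$ has an open cover $O_1,\dots,O_M$, with histories $h_j$ and points $c_j$, such that $S(h_j,O_j)$ lies within $\frac14$ of $c_j$. Let $T_j$ be the trap for $O_j$ generated by $h_j$. For non-empty $J\subseteq\{1,\dots,M\}$, put

$$O_J=\bigcap_{j\in J}O_j,\qquad T_J=\bigcap_{j\in J}T_j.$$

If $T_J\neq\varnothing$, it is a trap for $O_J$. If $A\in O_J$ and a history in $T_J$ is locked at $(A,x)$, then

$$|x-c_j|\le\tfrac14,\qquad j\in J. \tag{4.1}$$

For each non-empty $H\subseteq\{1,\dots,M\}$, choose a maximal non-empty subset $J(H)\subseteq H$ with $T_{J(H)}\ne\varnothing$. Let $\mathscr J$ be the collection of sets so chosen.

Let $\{\pi_j\}$ be a partition of unity subordinate to $\{O_j\}$. Put

$$\lambda_H(A)=\Bigl(\min_{j\in H}\pi_j(A)-\max_{j\notin H}\pi_j(A)\Bigr)^+,$$

where an empty maximum is $0$. For each $A$, the sets $H$ with $\lambda_H(A)>0$ form a non-empty chain under inclusion, and $A\in O_H$ for each of them. For $J\in\mathscr J$, define continuous functions

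$$\eta_J=\frac{\max\{\lambda_H:J(H)=J\}}{\max_H\lambda_H},\qquad\theta_J=\min\{1,2\eta_J\}.$$

They have the following properties.

(a) For each $A$, some $\eta_J(A)$ equals $1$. If $\eta_J(A)>0$, then $A\in O_J$.

(b) If $\theta_J(A)>0$, $\theta_{J'}(A)>0$ and $T_J\cap T_{J'}\ne\varnothing$, then one of $J,J'$ contains the other.

Property (a) is immediate. For (b), we may write $J=J(H)$ and $J'=J(H')$ with, say, $H\subseteq H'$. Then $J\cup J'\subseteq H'$ and $T_{J\cup J'}\neq\varnothing$. By maximality, $J\subseteq J'$.

*Step 2: positions for the traps.* For $J\in\mathscr J$, define the continuous function

$$b_J(A)=\sum_{J'\subseteq J}\theta_{J'}(A)\prod_{J''\subsetneq J'}\bigl(1-\theta_{J''}(A)\bigr)\,c_{\min J'},$$

where $J'$ and $J''$ range over $\mathscr J$.

Suppose $\theta_J(A)=1$. The sets $J'\subseteq J$ with $\theta_{J'}(A)>0$ form a chain by (b), since all their traps contain $T_J$. The coefficients therefore telescope to $1$, and $b_J(A)$ is a convex combination of the points $c_j$, $j\in J$. If also $\theta_{J'}(A)=1$ for some $J'\subseteq J$, then the terms beyond $J'$ in the chain vanish, so $b_J(A)=b_{J'}(A)$. Together with (b), this gives:

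(c) If $\theta_J(A)=\theta_{J'}(A)=1$ and $b_J(A)\ne b_{J'}(A)$, then $T_J\cap T_{J'}=\varnothing$.

*Step 3: moving points to these positions.* Fix a power of two

$$N>2^{|\mathscr J|}(m+1)^2. \tag{4.2}$$

Let $E$ be the compact metric space of pairs $(A,x)$ such that $A$ has at most $N$ points and $x\in A$. For $J\in\mathscr J$, the sets $A$ with at most $N$ points and $\eta_J(A)=1$ form a compact subset of $O_J$. By Lemma 4.2 and Theorem 2.2, there is a closed set $\Gamma_J\subseteq E$ which projects onto this subset, such that $T_J$ contains a history locked at each point of $\Gamma_J$.

By our supposition, any $m$ of the sets $\Gamma_J$ whose traps are pairwise disjoint have empty intersection. By compactness, the same is true of their open $\delta$-neighborhoods in $E$, for some $\delta>0$. Decreasing $\delta$ and using (4.1), we may also assume that

$$\theta_J(A)=1,\qquad|x-c_j|\le\tfrac12\quad(j\in J)$$

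throughout the $\delta$-neighborhood of $\Gamma_J$.

Put $a_J=(1-\operatorname{dist}(\cdot,\Gamma_J)/\delta)^+$, with $a_J=0$ if $\Gamma_J$ is empty, and put $a=\sum_Ja_J$. Define a continuous mapping on $E$ by

$$\psi(A,x)=\frac{\sum_Ja_J(A,x)\,b_J(A)+(1-a(A,x))^+\,x}{\max\{1,a(A,x)\}}.$$

This is a convex combination of points within $\frac12$ of $x$, so $|\psi(A,x)-x|\le\frac12$. By (a), each set $A$ with at most $N$ points contains a point $x$ with $a(A,x)\ge1$.

At any pair with $a(A,x)\ge1$, the point $\psi(A,x)$ is a convex combination of those $b_J(A)$ for which $a_J(A,x)>0$. By (c) and the choice of $\delta$, at most $m-1$ of these are distinct. Hence, for fixed $A$, all such points $\psi(A,x)$ lie in a union of at most $2^{|\mathscr J|}$ affine subspaces of dimension at most $m-2$.

*Step 4: the contradiction.* For $z\in(I^m)^N$, let $A(z)=\{z_1,\dots,z_N\}$. Apply Lemma 4.4 to

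$$\psi_i(z)=\psi(A(z),z_i),\qquad a_i(z)=a(A(z),z_i).$$

At the resulting point $z$, the numbers $a_i(z)$ are equal, so all of them are at least $1$. Thus $\gamma$ maps $N$ distinct points into the union of subspaces just described. Lemma 4.3 gives $N\le2^{|\mathscr J|}(m+1)^2$, contrary to (4.2). ∎

To turn disjoint traps into states, we repeat a set until the window contains nothing else. Say that a rule of the form (2.2) *ignores earlier sets* if $R_n$ does not depend on $A_{\nu(n)},\dots,A_{n-1}$. Say that it *ignores earlier choices* if $R_n$ does not depend on $x_{\nu(n)},\dots,x_{n-1}$.

**LEMMA 4.6.** *Let $s$ be a $k$-state rule with a window. For $i=1,\dots,r$, let $T_i$ be a trap for $\{B_i\}$, and let $h_i\in T_i$. Suppose that the $T_i$ are pairwise disjoint and that both of the following hold:*

(i) *the sets $B_i$ are all equal, or $s$ ignores earlier sets;*

(ii) *the sets $S(h_i,\{B_i\})$ all equal one singleton, or $s$ ignores earlier choices.*

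*Then $r\le k$.*

*Proof.* Choose $n_0$ so large that, for all $n>n_0$, the number $\nu(n)$ exceeds the length of every $h_i$. Extend each $h_i$ to length $n_0$ by copies of $B_i$. The extended histories lie in disjoint traps, so no two are equivalent.

By (i) and (ii), they agree in all the sets and choices that any $R_n$ with $n>n_0$ will use. If two of them also had the same state $q_{n_0}$, induction on $n$ would show that they are equivalent. Hence their $r$ states are distinct. ∎

We can now complete the main result.

**THEOREM 4.7.** *If $X$ contains an $m$-cube, then every universal $k$-state rule with a window has $k\ge m$.*

*Proof.* We may assume $m\ge2$. Restricting the rule to subsets of the cube, we may also assume $X=I^m$. Apply Lemma 4.6 to the traps and locked histories of Theorem 4.5, with $B_i=A$. ∎

**COROLLARY 4.8.** *If $\dim X=m$, $1\le m<\infty$, and $X$ contains an $m$-cube, then $\mu(X)=m$. If $X$ contains cubes of all dimensions, then $\mu(X)=\infty$. For a compact subset $X$ of the plane, $\mu(X)$ is $2$ if $X$ has an interior point and $1$ otherwise.*

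*Proof.* Combine Theorems 3.5 and 4.7, recalling that a plane set with empty interior has dimension at most one. ∎

The rule of Theorem 3.5 uses both $A_{n-1}$ and $x_{n-1}$. Our last theorem shows that neither can be traded for extra states.

**THEOREM 4.9.** *Suppose $X$ contains a $2$-cube. Then no universal $k$-state rule with a window ignores earlier sets, and none ignores earlier choices, however large $k$ may be.*

*Proof.* We may assume $X=I^2$. Let $s$ be universal. For each $r$, we construct closed squares $U_1\supseteq\dots\supseteq U_r$, finite sets $F_i$ disjoint from $U_i$, and pairwise disjoint sets of histories $T_1,\dots,T_r$, such that:

(1) the families $\mathscr O_i=\{F_i\cup C:C\in\mathscr K(U_i)\}$ satisfy $\mathscr O_1\supseteq\dots\supseteq\mathscr O_r$;

(2) $T_i$ is a trap for $\mathscr O_i$ and contains a history $h_i$ with $S(h_i,\mathscr O_i)\subseteq U_i$.

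For $r=1$, take $U_1=X$ and $F_1=\varnothing$, and let $T_1$ consist of all histories.

Suppose the construction has been made for $r$. For a history $g=(C_1,\dots,C_n)$ in $\mathscr K(U_r)$, let $\hat g$ be $h_r$ followed by $F_r\cup C_1,\dots,F_r\cup C_n$. By (2), $s'(g)=s(\hat g)$ defines a universal rule on $U_r$. Apply Theorem 4.5 to $s'$. We obtain a finite set $A$, a point $x\in A$, a neighborhood $O$ of $A$, and histories $g',g''$ locked at $(A,x)$ which lie in disjoint $s'$-traps for $O$.

Choose a small closed square $U\subseteq U_r$ which contains $x$ and no other point of $A$. If $U$ is small enough, all the sets $(A\setminus\{x\})\cup C$, $C\in\mathscr K(U)$, belong to $O$. Because $g'$ and $g''$ are locked, we may also arrange that, after either of them, $s'$ always chooses from $U$ when presented with such sets. Put

$$F=F_r\cup(A\setminus\{x\}),\qquad\mathscr O=\{F\cup C:C\in\mathscr K(U)\}\subseteq\mathscr O_r.$$

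The $s$-traps for $\mathscr O$ generated by $\hat g'$ and $\hat g''$ lie in $T_r$. They are disjoint, since a common member would yield $s'$-equivalent extensions of $g'$ and $g''$ by histories from $O$. Replacing $T_r$ by these two traps, each with the square $U$ and the finite set $F$, completes the induction.

Now suppose that $s$ is a $k$-state rule with a window. Take $r>k$ and $y\in U_r$. If $s$ ignores earlier sets, put $B_i=F_i\cup\{y\}$. Then $S(h_i,\{B_i\})=\{y\}$ for every $i$, by (2). If $s$ ignores earlier choices, put $B_i=F_r\cup\{y\}$, which belongs to every $\mathscr O_i$ by (1). In either case Lemma 4.6 gives $r\le k$, a contradiction. ∎

*Remark.* In particular, no rule of the form $x_n=R_n(x_{n-1},A_n)$ is universal on a square. This includes every proximal rule of the kind in Theorem 3.2, even if $f$ and $\omega$ vary with $n$. For compact subsets of the plane, such a warm-started rule can therefore be universal if and only if the interior is empty.

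## 5. Applications

### 5.1. *Non-Convex Semi-Infinite Programming*

Let $X$ be a compact box in $\mathbb R^m$, and consider the problem

$$\max c(x)\quad\text{subject to}\quad g_i(x)\le b_i,\ \ i=1,2,\dots,\quad x\in X, \tag{P}$$

where $c$ and the $g_i$ are continuous. Assume that (P) is feasible. Let $(\mathrm P_n)$ be the problem with only the first $n$ constraints. Theorem 4.3 of [15] selects convergent solutions of $(\mathrm P_n)$ under convexity assumptions. With $m$ states, these assumptions can be dropped.

**THEOREM 5.1.** *There is an $m$-state rule, depending only on $X$, with the following property. If each $A_n$ is a non-empty compact set of optimal solutions of $(\mathrm P_n)$, and $\{A_n\}$ converges, then the chosen points converge to an optimal solution of* (P).

*Proof.* The feasible regions of the $(\mathrm P_n)$ decrease to that of (P), and so converge to it in $\mathscr K(X)$. By [15, Lemma 3.1], every point of $\lim A_n$ is optimal for (P). Now apply Theorem 3.5. ∎

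*Remark.* For optimization problems with varying objectives, the number $m$ cannot be lowered on a box with non-empty interior. Indeed, every convergent algorithm $\{A_n\}$ is the sequence of solution sets of the problems $\min_{x\in X}d(x,A_n)$, whose objectives converge uniformly. Thus Theorem 4.7 applies.

### 5.2. *Infinite Horizon Optimization*

When each decision is taken from a finite set, the strategy space is a closed subset of a countable product of finite sets. The lexicographic minimum then breaks ties with no memory at all [15, Theorem 4.8].

When each decision is taken from an interval, as in [15, Example 3.11], the strategy space is $[-1,1]^{\mathbb N}$. This space contains cubes of all dimensions, so Theorem 4.7 gives the opposite conclusion.

**COROLLARY 5.2.** *On the strategy space $[-1,1]^{\mathbb N}$, every finite-state rule with a window fails to converge for some convergent algorithm.*

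Universal rules on this space do exist, by the first remark after Theorem 3.5. But each of them must carry an unbounded number of states or keep some iteration in view indefinitely.
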